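# No Blind Arcs, No Traps: Which Planar Obstacles Admit One Live CBF-QP for Every Goal under Straight-Line Nominal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference modulation steers a robot around a star-shaped obstacle by correcting its velocity along rays from a reference point. The point is chosen once, and the same safety filter then serves every goal. We determine exactly which planar obstacles admit a filter with this property. We consider a single integrator without input limits, a nominal controller that points straight at the goal, and a static obstacle bounded by a $C^2$ Jordan curve. The filter may be any Control Barrier Function Quadratic Program (CBF-QP) whose barrier and state-dependent weight matrix do not depend on the goal. We prove that one such filter reaches every goal from almost every state if and only if the boundary has no **blind arc**. This is an arc whose two endpoints, looking through the inside of the obstacle, see no common point and no point of the arc. When there is none, a **relay** of finitely many reference points gives a Lipschitz filter that, for each goal, fails on exactly one ray. The admissible obstacles include a Z shape and shapes that require arbitrarily many star-shaped pieces. We also determine the least worst-case speed increase that such a filter imposes on the boundary, and we extend the criterion to several obstacles lying in disjoint discs. Finally, we give an obstacle for which every goal is served by one of two filters, although no single filter serves them all.

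## 1 Introduction

A safety filter sits between a planner and a robot, and it is usually designed before the planner's goals are known. A CBF-QP filter guarantees **safety** whatever the goal (Ames et al., 2019). It does not guarantee **liveness**, meaning convergence to the goal, because the robot may come to rest on the obstacle boundary.

Reference Modulation of Dynamical Systems (Mod-DS) avoids this for star-shaped obstacles by correcting the nominal velocity along the ray from a reference point (Huber et al., 2019). Xue and Figueroa (2025) carried this mechanism into a quadratic program, the reference Modulated CBF-QP (R-MCBF-QP). Its reference point depends on the obstacle alone. For other obstacles they use a different mechanism, which searches along the boundary for a direction that suits the current goal.

This division raises a question: **is star-shapedness the limit of goal-independent filtering?** The reference direction could be any transversal field, and every weight matrix in the cost of a CBF-QP defines one. We ask which obstacles admit a single choice that is live for all goals.

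For a planar single integrator with a straight-line nominal controller, the answer is a visibility condition. Krasnosel'skii (1946) showed that a compact planar set is star-shaped exactly when every *three* of its boundary points see a common point. Goal-independent liveness turns out to require a weaker condition, on *two* boundary points at a time. In the setting of Section 3, our contributions are:

1. **An obstruction.** If the boundary has a blind arc, every goal-independent weighted CBF-QP traps an open set of states for an open set of goals (Theorem 5.2).
2. **A construction.** Otherwise there is a relay of finitely many reference points inside the obstacle (Theorem 6.4). For each goal, the resulting filter converges from all states outside one ray (Theorem 6.3). Together with the obstruction, this gives an exact characterization (Theorem 6.5).
3. **Three consequences.** We obtain the optimal speed factor on the boundary, the same characterization for reference Mod-DS, and its extension to obstacles in disjoint discs (Corollaries 6.6–6.8).
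4. **Separating examples.** The class of admissible obstacles is much larger than the star-shaped class. It is strictly smaller than the class for which each goal has a live filter of its own (Section 7).

**Paper Organization.** Section 2 reviews earlier work. Section 3 states the problem, and Section 4 introduces weighted filters and chords. Section 5 presents the obstruction, Section 6 the construction, and Section 7 the examples. The proofs are in the appendices.

## 2 Related Work

Modulation along the obstacle normal is due to Khansari-Zadeh and Billard (2012). The reference point, and the use of the angle about it to prove convergence, are due to Huber et al. (2019). Xue and Figueroa (2025) relate both methods to CBF-QPs and give a convergence theorem for R-MCBF-QP around one star-shaped obstacle, for more general dynamics than ours. These two papers are the closest to this one, and our convergence proof extends their angle argument.

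Methods for other shapes change the obstacle or the class of controllers. Dahlin and Karayiannidis (2022) enlarge obstacles to star-shaped hulls, which removes free space. Rimon and Koditschek (1992) treat trees of stars by a change of coordinates, and Huber et al. (2023) treat them by nonlinear rotations of the velocity. Other approaches use geodesic search (Fourie et al., 2024), switching with memory (Sawant et al., 2023), or rollouts of the nominal policy (Vats et al., 2026). These methods do not determine what a fixed weight matrix can achieve.

Mestres et al. (2025) characterize the undesirable equilibria of weighted CBF-QPs, and Chen et al. (2026) tune filtered policies to remove stable ones. Both work with a fixed target. Arslan and Koditschek (2019) give a curvature condition for a related projection method among convex obstacles.

Our geometry has two precedents. Icking and Klein (1992) characterize the polygons in which two mutually visible guards can walk monotonically in the same rotational sense. Their forbidden "wedge" is the model for our blind arc. Our problem differs in that the motion must be periodic and the far end of the line of sight may jump. Domains whose exterior is filled by non-crossing rays are also classical, as the close-to-convex domains of Kaplan (1952) and Lewandowski (1958).

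To our knowledge, no earlier work characterizes the obstacles that admit a goal-independent live CBF-QP.

## 3 Problem Statement

### 3.1 Robot Dynamics

The robot is a planar single integrator with a nominal controller aimed at the goal $x^*$:
$$\dot x=u,\qquad u_{\rm nom}(x)=k(x)(x^*-x). \tag{1}$$
The gain $k$ is any positive locally Lipschitz function, so linear and speed-saturated controllers are both included. The results do not depend on the choice of $k$.

### 3.2 Safety and Liveness

The obstacle $O$ is the compact region bounded by a $C^2$ Jordan curve, and $\mathcal C=\mathbb R^2\setminus O$. A **barrier** is a $C^2$ function $h$ that is positive on $\mathcal C$, negative inside $O$, and has $\nabla h\ne0$ on $\partial O$. A **filter** consists of a barrier $h$, a locally Lipschitz extended class-$\mathcal K_\infty$ function $\alpha$, and a locally Lipschitz field $G$ of symmetric positive definite matrices on $\overline{\mathcal C}$. It returns
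$$u=\arg\min_{v}\ (v-u_{\rm nom})^\top G(x)(v-u_{\rm nom})\quad\text{s.t.}\quad \nabla h(x)^\top v\ge-\alpha(h(x)). \tag{2}$$

**Definition 3.1 (Live and Universal Filters).** A filter is *live for* $x^*$ if the trajectory from almost every initial state in $\mathcal C$ converges to $x^*$. It is *universal* if it is live for every $x^*\in\mathcal C$, with the same $(h,\alpha,G)$.

An *undesirable equilibrium* is an equilibrium in $\overline{\mathcal C}$ other than $x^*$.

### 3.3 Scope & Assumptions

The obstacle is static and known, and there are no input limits. There is one obstacle except in Corollary 6.8.

### 3.4 Notations

Let $\gamma:\mathbb R\to\partial O$ be the counterclockwise arclength parametrization, with period $\ell$. Let $J$ be rotation by $\pi/2$, let $T=\gamma'$, and let $n=-JT$ be the outward normal. Thus $\det(v,T)=v^\top n$ for every $v$. Angles are measured counterclockwise, and $d$ is the signed distance to $\partial O$, positive in $\mathcal C$.

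## 4 Preliminaries

### 4.1 Weighted Filters and Reference Directions

The solution of (2) is
$$u=u_{\rm nom}+\lambda r,\qquad \lambda=\frac{\max\{0,\,-\nabla h^\top u_{\rm nom}-\alpha(h)\}}{\nabla h^\top r}, \tag{3}$$
where $r=G^{-1}\nabla h/\|G^{-1}\nabla h\|$ is the **reference direction**. Near points where $\nabla h=0$ the constraint is slack, and we set $\lambda=0$. The closed loop is locally Lipschitz and leaves $\overline{\mathcal C}$ forward invariant. We call the filter *active* where $\lambda>0$. There $\dot h=-\alpha(h)$.

For system (1), the tangent constraint of R-MCBF-QP says that $u-u_{\rm nom}$ is parallel to $r$. Hence R-MCBF-QP is (3) with $r$ radial from one point.

The **obliqueness** of a filter is the largest angle between $r$ and $n$ on $\partial O$. It is always less than $\pi/2$.

### 4.2 Chords

For $\varphi\in(0,\pi)$, the ray from $\gamma(s)$ at angle $\varphi$ from $T(s)$ enters the interior of $O$. The **chord** $K(s,\varphi)$ is the closed segment of this ray up to its first return to $\partial O$. It ends at
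$$\gamma(e(s,\varphi)),\qquad s<e(s,\varphi)<s+\ell .$$
The function $e(s,\cdot)$ is strictly increasing (Appendix A), but it can jump.

Fix an aperture $\vartheta\in(0,\pi/2]$. We call $\varphi$, its direction and its chord **admissible** if $|\varphi-\pi/2|<\vartheta$. For $\vartheta=\pi/2$, every chord is admissible.

## 5 The Obstruction: Blind Arcs

**Definition 5.1 (Blind Arc).** An arc $\gamma([s,s'])$ with $s<s'<s+\ell$ is *$\vartheta$-blind* if both of the following hold:

- no admissible chord from $\gamma(s)$ meets an admissible chord from $\gamma(s')$;
- none of these chords ends on the arc.

*Blind* means $\pi/2$-blind.

By fact (F1) of Appendix A and the strict monotonicity of $e$, the arc is $\vartheta$-blind exactly when
$$e(s',\varphi')\le e(s,\varphi)\quad\text{for all admissible }\varphi,\varphi'. \tag{4}$$
In that case all these inequalities are strict.

For example, the notch of a U shape with parallel inner walls is blind. The chords from the two walls point into disjoint half-planes, away from the notch.

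**Theorem 5.2 (Blind Arcs Defeat Every Filter).** *Suppose $\partial O$ has a $\vartheta$-blind arc, and consider any filter of obliqueness less than $\vartheta$. Then there is a point $b\in\partial O$ with the following property. For every goal $x^*\in\mathcal C$ close enough to $b$, the closed loop has a compact forward-invariant set with nonempty interior that does not contain $x^*$. This set can be taken arbitrarily close to $\partial O$.*

**Proof:** See Appendix B. ∎

The proof compares two candidate goals, one near the far end of a chord from each endpoint of the arc. It shows that no reference direction can serve both.

## 6 Relays of Reference Points

### 6.1 Formulation

We now let the reference point change along the boundary. A change is allowed only where it does not alter the reference direction.

**Definition 6.1 (Relay).** A *relay* consists of parameters $s_1<\dots<s_{N+1}=s_1+\ell$ and points $c_1,\dots,c_N$, with $c_0=c_N$, such that for $j=1,\dots,N$:

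- **(R1)** $(\gamma(s)-c_j)^\top n(s)>0$ for all $s\in[s_j,s_{j+1}]$;
- **(R2)** $\gamma(s_j)-c_{j-1}$ is a positive multiple of $\gamma(s_j)-c_j$.

Its reference direction is $r(s)=(\gamma(s)-c_j)/\|\gamma(s)-c_j\|$ on $[s_j,s_{j+1}]$. Its obliqueness is the largest angle between $r(s)$ and $n(s)$.

The $j$th *fan* is the union of the segments $[c_j,\gamma(s)]$ over $s\in[s_j,s_{j+1}]$. The *hull* $\Delta$ is the union of $O$ and all the fans. The relay is *internal* if $\Delta=O$.

The case $N=1$ is the usual reference point of a strictly star-shaped obstacle.

**Lemma 6.2 (The Relay Filter).** *For any relay, the rays $\{\gamma(s)+\zeta r(s):\zeta\ge0\}$, $s\in\mathbb R/\ell\mathbb Z$, partition $\overline{\mathcal C}$. Extending $r$ to be constant on each ray gives a locally Lipschitz field. There are a barrier $h$ and a constant $\kappa>0$ with*
$$\nabla h^\top r\ge\kappa\|\nabla h\|\quad\text{on }\overline{\mathcal C}, \tag{5}$$
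*and a weight $G$ for which (2) has solution (3) with this $r$. The barrier can be taken constant on $\{d\ge\delta\}$ for arbitrarily small $\delta>0$.*

**Proof:** See Appendix C.1. ∎

The rays with $s\in[s_j,s_{j+1}]$ form a sector $S_j$, on which $r(x)=(x-c_j)/\|x-c_j\|$. To implement the filter, one looks up the sector and runs R-MCBF-QP with reference point $c_j$.

### 6.2 Theoretical Guarantees

**Theorem 6.3 (Convergence of the Relay Filter).** *Let $r$ be the field of a relay with hull $\Delta$, and let $h$ be any barrier satisfying (5). For every $\alpha$ and every goal $x^*\notin\Delta$, the closed loop (3) has exactly one undesirable equilibrium, which lies on $\partial O$. Trajectories on the relay ray from that point converge to it. Every other trajectory in $\overline{\mathcal C}$ converges to $x^*$.*

**Proof:** See Appendix C.2. ∎

An internal relay therefore gives a universal filter. The main geometric step is to show that one exists whenever the obstruction is absent.

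**Theorem 6.4 (Existence of Relays).** *If $\partial O$ has no $\vartheta$-blind arc, then $O$ has an internal relay of obliqueness less than $\vartheta$.*

**Proof:** See Appendix D. ∎

**Theorem 6.5 (Exact Characterization).** *In the setting of Section 3, the following are equivalent for each $\vartheta\in(0,\pi/2]$:*

1. *There is a universal filter of obliqueness less than $\vartheta$.*
2. *The boundary $\partial O$ has no $\vartheta$-blind arc.*
3. *The obstacle $O$ has an internal relay of obliqueness less than $\vartheta$.*

*In particular, a universal filter exists if and only if there is no blind arc.*

**Proof:** Theorem 5.2 gives (1)⇒(2), and Theorem 6.4 gives (2)⇒(3). Lemma 6.2 and Theorem 6.3 give (3)⇒(1). ∎

No genericity assumption on the boundary is needed.

### 6.3 Speed, Modulation, and Several Obstacles

Oblique corrections can make the robot move faster than commanded. The **speed factor** of a filter is the supremum of $\|u\|/\|u_{\rm nom}\|$ over all states on $\partial O$ and all goals.

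**Corollary 6.6 (Optimal Speed Factor).** *Suppose $\partial O$ has no blind arc, and let $\vartheta^*$ be the infimum of the $\vartheta$ for which it has no $\vartheta$-blind arc. The infimum of the speed factors of universal filters is $1/\cos\vartheta^*$.*

A **reference modulation** is a system $\dot x=M(x)u_{\rm nom}$ of the following form. On a thin collar $0\le d\le\delta$,
$$Mr=\lambda_r r,\qquad MJ\nabla d=\lambda_eJ\nabla d,$$
and $M=I$ for $d\ge\delta$. The unit field $r$ and the eigenvalues are locally Lipschitz and independent of the goal. They satisfy $\nabla d^\top r>0$ and $\lambda_e>0$, with $\lambda_r=0$ on $\partial O$ and $\lambda_r>0$ elsewhere.

**Corollary 6.7 (Reference Mod-DS).** *Some reference modulation is live for every goal if and only if $\partial O$ has no blind arc.*

**Corollary 6.8 (Several Obstacles).** *Let finitely many obstacles lie in pairwise disjoint closed discs. Their union admits a universal filter, with one barrier for the union, if and only if none of them has a blind arc. The discs are not needed for the "only if" part, which holds for any finite disjoint family.*

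**Proofs:** See Appendix E. ∎

## 7 Worked Examples

In the polygonal examples, each corner is replaced by a sufficiently small $C^2$ arc whose normal turns monotonically between the two edge normals. If a point satisfies (R1) on both edges at a corner, it also satisfies (R1) on this arc.

### 7.1 A Z Shape Needs Only Two Reference Points

Take the polygon with vertices
$$(-1,-4),\ (5,-4),\ (5,-2),\ (1,-2),\ (1,4),\ (-5,4),\ (-5,2),\ (-1,2).$$
It is not star-shaped, since a center would need both $x_2\le-2$ and $x_2\ge2$.

Assign $c_1=(0,-3)$ to the right half of the boundary and $c_2=(0,3)$ to the left half. Condition (R1) holds on each edge, and (R2) holds at the junctions $(0,\pm4)$. The segment joining these junctions lies in $O$, so the relay is internal by Lemma C.1.

Thus R-MCBF-QP is universal for this obstacle, with the barrier of Lemma 6.2, if it uses $(0,-3)$ in the right half-plane and $(0,3)$ in the left.

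### 7.2 Arbitrarily Far from Star-Shaped

**Proposition 7.1.** *For every $m$, there is a smooth obstacle that admits a universal filter and is not a union of $m$ star-shaped sets.*

**Proof:** See Appendix F.1. ∎

### 7.3 Every Goal Can Be Served, but Not by One Filter

One might expect a universal filter to exist whenever each goal separately has a live filter. This is false.

**Proposition 7.2.** *Let $O$ be the rounded polygon with vertices*
$$(0,-12),\ (8,4),\ (16,8),\ (12,13),\ (4,1),\ (-4,1),\ (-12,13),\ (-16,8),\ (-8,4).$$
*One filter is live for all goals with $x_1^*\ge0$, and another is live for all goals with $x_1^*\le0$. No filter is universal.*

**Proof:** See Appendix F.2. ∎

The obstruction in Theorem 5.2 therefore cannot be detected by examining one goal at a time.

## 8 Discussion and Future Directions

For planar straight-line navigation, blind arcs mark the exact limit of goal-independent weighted CBF-QPs. If there is no blind arc, a finite table of reference points suffices, and it comes arbitrarily close to the best speed factor of any weight matrix. If there is one, no tuning of $h$, $\alpha$ or $G$ helps. The designer must then use goal information, enlarge the obstacle, or leave the class (2).

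Several questions remain open here. Our proofs use the cyclic order of a planar boundary and do not cover higher dimensions, curved nominal flows, or underactuated dynamics. For obstacles that cannot be placed in disjoint discs, we have not excluded circulation from one obstacle to another. We also do not determine the smallest number of points in a relay.

## Appendix A: Supporting Facts on Chords

By the Jordan–Schoenflies theorem, $O$ is a closed disc, and a chord divides it into two Jordan regions.

**(F1)** *Two paths in $O$ whose four distinct endpoints alternate along $\partial O$ must meet. Two chords with four distinct endpoints meet if and only if their endpoints alternate. They then cross transversally at a point interior to both.*

The first statement is the standard property of a disc. If two distinct chords meet in the interior of $O$, they are not collinear. Each then passes exactly once from one side of the other to the opposite side, so their endpoints alternate.

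**(F2)** *Suppose a segment in $O$ leaves $\gamma(s)$ at angle $\varphi_0\in(0,\pi)$ and ends at $\gamma(y)$, with $s<y<s+\ell$. Then $e(s,\varphi)<y$ for $\varphi<\varphi_0$, and $e(s,\varphi)>y$ for $\varphi>\varphi_0$.*

The segment starts into one of the two regions cut off by $K(s,\varphi)$ and never meets that chord again. In particular, $e(s,\cdot)$ is strictly increasing.

**(F3)** *If $(s_m,\varphi_m)\to(s,\varphi_0)$ with $\varphi_0\in(0,\pi)$, every subsequential limit of the chords $K(s_m,\varphi_m)$ is a segment as in (F2).*

The set $O$ is closed. It also has interior tangent discs of a uniform radius, so the lengths of these chords are bounded below.

Let $\tau(s)$ be a continuous argument of $T(s)$. Following Hopf (1935), let $A(s,y)$ be the continuous argument of $\gamma(y)-\gamma(s)$ on the strip $s<y<s+\ell$ that tends to $\tau(s)$ as $y\downarrow s$.

**(F4)** *If $y=e(s,\varphi)$, then $A(s,y)=\tau(s)+\varphi$.*

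Take the region bounded by $\gamma([s,y])$ and the chord, and remove a small disc about $\gamma(s)$. The boundary of what remains has winding number zero about $\gamma(s)$. The three parts of this boundary contribute $A(s,y)-\tau(s)+o(1)$, zero, and $-\varphi+o(1)$ to the change of argument. Now shrink the disc.

## Appendix B: Proof of Theorem 5.2

Fix the filter. Let $w(\sigma)=-r(\gamma(\sigma))$, and let $\varphi(\sigma)$ be the angle from $T(\sigma)$ to $w(\sigma)$. This angle is admissible.

### B.1 A Trapping Criterion

**Lemma B.1.** *Let $x^*\in\mathcal C$, and let $\Psi(\sigma)$ be a continuous determination of the angle from $w(\sigma)$ to $x^*-\gamma(\sigma)$. Suppose $\Psi(\sigma_1)<0<\Psi(\sigma_2)$ with $\sigma_1<\sigma_2<\sigma_1+\ell$. Then, arbitrarily close to $\partial O$, there is a compact forward-invariant set with nonempty interior that excludes $x^*$.*

**Proof.** Choose $\eta>0$ smaller than $|\Psi(\sigma_1)|$, $\Psi(\sigma_2)$, $\min\varphi$ and $\min(\pi-\varphi)$. After shrinking the interval, we may assume that $\Psi(\sigma_1)=-\eta$, $\Psi(\sigma_2)=\eta$, and $|\Psi|\le\eta$ in between.

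On this arc $u_{\rm nom}$ points strictly into $O$, so the filter is active in a neighborhood of the arc. Use coordinates $(\sigma,h)$ there, with $\sigma$ the parameter of the nearest boundary point. On the arc, $u=\dot\sigma T$. Taking the determinant of (3) with $w$ gives
$$\dot\sigma=-\|u_{\rm nom}\|\,\frac{\sin\Psi}{\sin\varphi}. \tag{6}$$
Thus $\dot\sigma>0$ at $\sigma_1$ and $\dot\sigma<0$ at $\sigma_2$. These signs persist for small $h$. Since also $\dot h=-\alpha(h)$, the box $\{\sigma_1\le\sigma\le\sigma_2,\ 0\le h\le\varepsilon\}$ is forward invariant for small $\varepsilon$. It excludes $x^*$ for small $\varepsilon$. ∎

### B.2 Two Incompatible Goals

Let $\gamma([s,s'])$ be $\vartheta$-blind. Choose admissible angles $\varphi_1<\varphi(s)$ and $\varphi_2>\varphi(s')$, and put $q=e(s,\varphi_1)$ and $p=e(s',\varphi_2)$. The two chords are disjoint, and
$$s<s'<p<q<s+\ell .$$
For $y\in\{p,q\}$ and $\sigma\in[s,s']$, define
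$$\Psi_y(\sigma)=A(\sigma,y)-\tau(\sigma)-\varphi(\sigma).$$
This is a continuous determination of the angle from $w(\sigma)$ to $\gamma(y)-\gamma(\sigma)$. By (F4),
$$\Psi_q(s)<0,\qquad \Psi_p(s')>0. \tag{7}$$

**Claim.** *Some $\sigma_0\in[s,s']$ satisfies $A(\sigma_0,q)>A(\sigma_0,p)$.*

Let $\Gamma=\gamma([p,q])$. Let $\Gamma'$ be the path from $\gamma(q)$ to $\gamma(p)$ that follows the first chord, the blind arc, and the second chord. Together they form a positively oriented Jordan curve. Let $\omega(x)$ and $\omega'(x)$ be the total changes of argument along $\Gamma$ and $\Gamma'$, as seen from $x$. Off the curve, $\omega+\omega'\in\{0,2\pi\}$. On the blind arc, $\omega(\gamma(\sigma))=A(\sigma,q)-A(\sigma,p)$.

On the perpendicular bisector of $\gamma(p)$ and $\gamma(q)$, let $\beta(x)\in(0,2\pi)$ be the angle from $\gamma(p)-x$ to $\gamma(q)-x$. It is continuous and tends to $0$ at one end of the bisector. Travel from that end to the first point $x_0$ of $\Gamma'$. Such a point exists because $\Gamma'$ joins the two sides of the bisector.

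Before $x_0$, the function $\omega'+\beta$ is continuous, takes values in $2\pi\mathbb Z$, and tends to zero at infinity. Hence $\omega'=-\beta$ there. Since $x_0\notin\Gamma$, we have $\omega\ge\beta$ just before $x_0$, and continuity gives $\omega(x_0)>0$.

If $x_0$ lies on the blind arc, the claim follows. Otherwise it lies on one of the two chords. Along that chord, with its far endpoint removed, $\omega$ is continuous. It is constant if $\gamma(p)$ and $\gamma(q)$ both lie on the line of the chord, and it avoids $\pi\mathbb Z$ otherwise. In either case $\omega$ is still positive where the chord meets the blind arc. This proves the claim.

The claim gives $\Psi_q(\sigma_0)>\Psi_p(\sigma_0)$, so $\Psi_q(\sigma_0)>0$ or $\Psi_p(\sigma_0)<0$. By (7), in the first case $\Psi_q$ goes from negative to positive on $[s,\sigma_0]$, and we take $b=\gamma(q)$. In the second case $\Psi_p$ does so on $[\sigma_0,s']$, and we take $b=\gamma(p)$.

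Since $b$ is not on the blind arc, these strict signs persist when $b$ is replaced by any nearby goal $x^*\in\mathcal C$. Lemma B.1 completes the proof. ∎

## Appendix C: Proofs for the Relay Filter

### C.1 Proof of Lemma 6.2

Let $\psi(s)$ be a continuous argument of $r(s)$. On the $j$th arc, put $\rho=\|\gamma-c_j\|$. Then $\psi'=r^\top n/\rho>0$. Since $r^\top n>0$, the field $r$ makes one full turn, as $n$ does. Thus $\psi(s+\ell)=\psi(s)+2\pi$.

For $z\notin\partial O$, let $\Theta_z(s)$ be a continuous angle from $r(s)$ to $z-\gamma(s)$. Over one period, $\Theta_z$ changes by $-2\pi$ if $z\in\mathcal C$, and by $0$ if $z$ is interior to $O$. At a parameter where $z=\gamma(s)+\zeta r(s)$ with $\zeta\ne0$, its one-sided derivatives are
$$\Theta_z'=-(r^\top n)\Big(\frac1\zeta+\frac1\rho\Big), \tag{8}$$
with the corresponding one-sided value of $\rho$.

This is negative for $\zeta>0$. Hence $\Theta_z$ crosses each multiple of $2\pi$ strictly downward whenever it attains it. It follows that each $z\in\mathcal C$ lies on exactly one ray, and that no interior point of $O$ lies on any ray.

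A point $z\in\partial O$ cannot lie on a ray with $\zeta>0$ either. Formula (8) would still give a strict crossing locally, and that crossing would persist for nearby interior points.

Thus $(s,\zeta)\mapsto\gamma(s)+\zeta r(s)$ is a continuous proper bijection from $(\mathbb R/\ell\mathbb Z)\times[0,\infty)$ onto $\overline{\mathcal C}$. It is therefore a homeomorphism. Near a junction ray, $r$ is given by two smooth maps on the two sides of a line, and they agree on the ray by (R2). Hence $r$ is locally Lipschitz.

Choose $\delta$ so small that $d$ is $C^2$ for $|d|\le3\delta$ and $\nabla d^\top r\ge\kappa>0$ for $0\le d\le3\delta$. Put $h=\chi(d)$, where $\chi$ is smooth, odd and nondecreasing, has $\chi'(0)>0$, and is constant on $[\delta,\infty)$. Then (5) holds.

On $0\le d\le2\delta$, the matrix
$$G_0=\nabla d\,\nabla d^\top+(Jr)(Jr)^\top$$
is positive definite and satisfies $G_0r=(\nabla d^\top r)\nabla d$. Take $G=G_0$ for $d\le\delta$, and join it to $I$ by convex combination over $\delta\le d\le2\delta$. Wherever $\nabla h\ne0$, the vector $G^{-1}\nabla h$ is a positive multiple of $r$. ∎

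We also record a test for containment of a fan.

**Lemma C.1.** *If a closed Jordan region contains $\gamma([s_j,s_{j+1}])$ and the two segments from $c_j$ to its endpoints, then it contains the $j$th fan.*

**Proof.** The polar angle about $c_j$ increases strictly along the arc. The boundary of the fan therefore lies in the union of the arc and the two segments. The exterior of the Jordan region is connected and unbounded and avoids this boundary, so it avoids the compact fan. ∎

### C.2 Proof of Theorem 6.3

**Step 1: The two special rays.** Since $x^*\notin\Delta$, any representation $x^*=\gamma(s)+\zeta r(s)$ has $\zeta>0$ or $\zeta<-\rho$. In both cases (8) is negative. Thus $\Theta_{x^*}$ crosses every multiple of $\pi$ exactly once, and does so downward. Consequently
$$F(s)=\det\big(r(s),\,x^*-\gamma(s)\big)$$
has exactly two zeros modulo $\ell$. At $s_+$ we have $\zeta>0$, so the goal lies on that ray. At $s_-$ we have $\zeta<0$. Choosing $s_-<s_+<s_-+\ell$, we have $F>0$ on $(s_-,s_+)$ and $F<0$ on $(s_+,s_-+\ell)$.

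**Step 2: Monotone motion across rays.** Label each ray by its angle $\psi$, so that $F$ is a Lipschitz function of $\psi$. In $S_j$, the angle $\psi$ is the polar angle about $c_j$. The correction $\lambda r$ does not affect it. Hence, for almost every time,
$$\dot\psi=\frac{k(x)}{\|x-c_j\|}\,F(\psi). \tag{9}$$
This is a positive time change of the scalar equation $\psi'=F(\psi)$. The two special rays are invariant. On every other trajectory, $\psi$ moves monotonically toward the goal ray, through a total angle less than $2\pi$.

**Step 3: Boundedness.** By monotonicity, each trajectory eventually stays in one closed sector $S_j$. Put $R=\|x-c_j\|$, so that $\dot x=\dot R\,r+R\dot\psi\,Jr$.

When the filter is active, $\nabla h^\top\dot x\le0$, and (5) gives $\dot R\le R|\dot\psi|/\kappa$. When it is inactive and $R\ge\|x^*-c_j\|$, we have $\dot R\le0$. Thus $\log\max\{R,\|x^*-c_j\|\}$ increases by at most $2\pi/\kappa$.

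Every trajectory is therefore bounded and exists for all positive time. The coefficient in (9) is then bounded below. Off the ray $s_-$, it follows that $\psi$ converges to the angle of the goal ray.

**Step 4: Motion on the special rays.** At points of the goal ray between the obstacle and $x^*$, we have $\nabla h^\top u_{\rm nom}\ge0$. The filter is inactive and the robot moves toward $x^*$.

Beyond $x^*$, the nominal velocity has $\dot\zeta<0$. If the filter is active, then $(\nabla h^\top r)\dot\zeta=-\alpha(h)<0$, so again $\dot\zeta<0$. Every trajectory on the goal ray therefore converges to $x^*$.

On the ray $s_-$, the same argument gives $\dot\zeta<0$ for $\zeta>0$ and $\dot\zeta=0$ at $\zeta=0$. These trajectories converge to the equilibrium $\gamma(s_-)$.

**Step 5: Convergence.** The limit set of any other trajectory is a nonempty compact invariant subset of the goal ray. By Step 4 it contains $x^*$. The filter is inactive near $x^*$, so $x^*$ is asymptotically stable and the trajectory converges to it. In particular, there is no further equilibrium. ∎

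## Appendix D: Proof of Theorem 6.4

We construct a cyclic sequence of chords in which each crosses the next. The crossing points will be the reference points.

**Step 1: Uniform angles.** Suppose there is no $\vartheta$-blind arc. For all $s\le s'$, there are admissible angles $\varphi,\varphi'$ with $e(s,\varphi)<e(s',\varphi')$. This follows from (4) when $s<s'<s+\ell$, and it is immediate in the other cases.

We claim that there are fixed admissible angles $\varphi_-<\varphi_+$ with
$$e(s,\varphi_-)<e(s',\varphi_+)\quad\text{for all }s\le s'. \tag{10}$$
Otherwise, take angles tending to the two ends of the admissible interval, and pairs $s_m\le s_m'$ that violate (10) for them. Necessarily $s_m'<s_m+\ell$. By periodicity we may assume that the pairs converge to some $s\le s'$.

Choose $\varphi,\varphi'$ for this limit pair, and admissible angles $\tilde\varphi<\varphi$ and $\tilde\varphi'>\varphi'$. Monotonicity gives $e(s_m,\tilde\varphi)\ge e(s_m',\tilde\varphi')$ for large $m$. By (F2) and (F3), the limit gives $e(s,\varphi)\ge e(s',\varphi')$, a contradiction.

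**Step 2: A mesh.** Choose $\eta>0$ so that all angles in $[\varphi_--2\eta,\varphi_++2\eta]$ are admissible. Take $N\ge4$ so large that $\tau$ varies by less than $\eta$ on every interval of length $\ell/N$. Put $s_j=j\ell/N$ for $j\in\mathbb Z$.

Let $w$ be a direction at $s_j$ with angle in $[\varphi_--\eta,\varphi_++\eta]$. Then $w$ is admissible at every $\sigma\in[s_{j-1},s_{j+1}]$, so $\det(T(\sigma),w)>0$ there. The line through $\gamma(s_j)$ in direction $w$ therefore meets this arc only at $\gamma(s_j)$. Every other boundary point on that line has a parameter in
$$(s_{j+1},\ s_{j-1}+\ell). \tag{11}$$

**Step 3: Increasing targets.** Put $Y_j=\max_{i\le j}e(s_i,\varphi_-)$. By (10), $Y_j<e(s_j,\varphi_+)<s_j+\ell$. For small $\varepsilon>0$, the numbers
$$E_j=(1-\varepsilon)Y_j+\varepsilon(s_j+\ell)$$
are strictly increasing and satisfy
$$E_{j+N}=E_j+\ell,\qquad e(s_j,\varphi_-)<E_j<e(s_j,\varphi_+).$$

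The point $\gamma(E_j)$ may be hidden from $\gamma(s_j)$, so we replace it. Define
$$\varphi_j=\sup\{\varphi:e(s_j,\varphi)<E_j\},\qquad p_j=\lim_{\varphi\uparrow\varphi_j}e(s_j,\varphi),\qquad q_j=\lim_{\varphi\downarrow\varphi_j}e(s_j,\varphi).$$
Then $\varphi_j\in[\varphi_-,\varphi_+]$ and $p_j\le E_j\le q_j$. By (F3), both $\gamma(p_j)$ and $\gamma(q_j)$ lie on the ray from $\gamma(s_j)$ at angle $\varphi_j$, and the segments to them lie in $O$.

Let $y_j$ be whichever of $p_j,q_j$ gives the point **farther** from $\gamma(s_j)$. If the distances are equal, then $p_j=q_j$.

**Step 4: The sequence $y_j$ is strictly increasing.** Write $s,p,q$ for $s_j,p_j,q_j$, and use primes for index $j+1$. By (11), all of $p,q,p',q'$ lie in $(s',s+\ell)$. Also $p\le E_j<E_{j+1}\le q'$.

Call $y$ a *limit end from $s'$* if it lies in the closure of the range of $e(s',\cdot)$, and similarly for $s$. We need two statements.

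> **(a)** If $\gamma(q)$ is farther from $\gamma(s)$ than $\gamma(p)$ is, no limit end from $s'$ lies in $(p,q]$.
>
> **(b)** If $\gamma(p')$ is farther from $\gamma(s')$ than $\gamma(q')$ is, no limit end from $s$ lies in $[p',q')$.

Reflecting the plane turns one statement into the other, so we prove (a).

Let $\Lambda$ be the line through $\gamma(s)$, $\gamma(p)$ and $\gamma(q)$. It does not contain $\gamma(s')$, by Step 2. The chords with angles just below and just above $\varphi_j$ have lengths tending to $\|\gamma(p)-\gamma(s)\|$ and $\|\gamma(q)-\gamma(s)\|$, respectively. Together with $\Lambda$, they cover a neighborhood of each point strictly between $\gamma(s)$ and $\gamma(p)$. Since $O$ is closed, these points are interior to $O$. Thus $[\gamma(s),\gamma(p)]$ is a chord.

Suppose first that $q$ is a limit end from $s'$. Then $[\gamma(s'),\gamma(q)]\subset O$. Since $s<s'<p<q<s+\ell$, this segment meets $[\gamma(s),\gamma(p)]$ by (F1). But its only point on $\Lambda$ is $\gamma(q)$, which lies beyond $\gamma(p)$. This is a contradiction.

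Suppose instead that a limit end lies in $(p,q)$. Then some chord from $\gamma(s')$ ends at a parameter $y\in(p,q)$. By (F1), it crosses $[\gamma(s),\gamma(p)]$ transversally at a point interior to both chords. As $\varphi\downarrow\varphi_j$, the chords $K(s,\varphi)$ converge to the longer segment $[\gamma(s),\gamma(q)]$, so they also cross this chord. Fact (F1) then gives $e(s,\varphi)<y$. This contradicts $e(s,\varphi)>q>y$, and proves (a).

We now show that $y_j<q'$. If $y_j=p$, this is already known. Otherwise (a) applies, and the limit end $q'>p$ must exceed $q=y_j$.

If $y_{j+1}=q'$, we are done. Otherwise (b) applies, and the limit end $y_j<q'$ must be less than $p'=y_{j+1}$. In all cases $y_j<y_{j+1}$.

**Step 5: Crossing chords.** Each $y_j$ is a limit of ends of chords from $\gamma(s_j)$ whose angles tend to $\varphi_j$. Choose such chords $K_j$, periodically in $j$, with angles within $\eta$ of $\varphi_j$. Choose them so that their ends $\hat y_j$ are still strictly increasing. This is possible because only finitely many inequalities are involved. By (11),
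$$s_j<s_{j+1}<\hat y_j<\hat y_{j+1}<s_j+\ell .$$
Hence $K_j$ and $K_{j+1}$ cross transversally at a point $c_j$ interior to $O$. Both $c_{j-1}$ and $c_j$ lie on $K_j$, which gives (R2).

Let $w_j$ be the direction of $K_j$. For $\sigma\in[s_j,s_{j+1}]$, write
$$c_j-\gamma(\sigma)=a(\sigma)w_j+b(\sigma)w_{j+1}.$$
Then $a(s_j)>0$, $a(s_{j+1})=0$, $b(s_j)=0$ and $b(s_{j+1})>0$. Moreover,
$$a'=-\frac{\det(T,w_{j+1})}{\det(w_j,w_{j+1})},\qquad b'=\frac{\det(T,w_j)}{\det(w_j,w_{j+1})}.$$
Neither derivative vanishes, by Step 2. Thus $a$ and $b$ are monotone, nonnegative, and never both zero.

The admissible directions at $\sigma$ form a convex cone containing $w_j$ and $w_{j+1}$. It therefore contains $c_j-\gamma(\sigma)$. This proves (R1), and by compactness the obliqueness is less than $\vartheta$.

Finally, the two extreme segments of the $j$th fan lie on $K_j$ and $K_{j+1}$. Lemma C.1 shows that the relay is internal. ∎

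## Appendix E: Proofs of the Corollaries

### E.1 Proof of Corollary 6.6

At a boundary point, either $u=u_{\rm nom}$ or formula (6) applies. As the goal varies, the inward nominal directions give all $\Psi\in(-\varphi,\pi-\varphi)$. This interval has length $\pi$, so the supremum of $\|u\|/\|u_{\rm nom}\|$ at that point is $1/\sin\varphi$.

The speed factor is therefore the secant of the obliqueness. By Theorem 6.5, the infimum of the obliquenesses of universal filters is $\vartheta^*$. ∎

### E.2 Proof of Corollary 6.7

In the collar,
$$\det(r,Mv)=\lambda_e\det(r,v),\qquad \nabla d^\top Mv=\lambda_r\nabla d^\top v .$$
On the arc of Lemma B.1, the velocity is (6) multiplied by $\lambda_e$. Nearby we have $\dot d\le0$, and $\partial O$ is invariant. The lemma therefore holds with $d$ in place of $h$. Appendix B.2 uses only the continuity and transversality of $r$, so a blind arc again prevents liveness for some goal.

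Conversely, take the field of an internal relay and any permitted eigenvalues. Equation (9) holds with an additional positive factor $\lambda_e$. Trajectories are bounded, since outside the collar they move straight toward the goal. A trajectory in $\mathcal C$ that starts off the ray $s_-$ therefore has its limit set in the goal ray.

On that ray $\dot x=\lambda_ru_{\rm nom}$, with $\lambda_r=1$ outside the collar. The limit set thus contains $x^*$ unless it equals $\{\gamma(s_+)\}$. Near $\gamma(s_+)$ we have $\dot d\ge0$, so no trajectory in $\mathcal C$ converges to that point.

Finally, the linearization at $x^*$ is $-k(x^*)M(x^*)$, which has negative eigenvalues. Hence $x^*$ is asymptotically stable and the trajectory converges to it. ∎

### E.3 Proof of Corollary 6.8

The goals and trapping sets in Theorem 5.2 can be taken arbitrarily close to the obstacle concerned. This proves necessity for any finite disjoint family.

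For sufficiency, enlarge the discs slightly, keeping them disjoint, and call them $D_i$. Apply Lemma 6.2 to an internal relay of each obstacle. Use one function $\chi$ and one small $\delta$, so that the closed $2\delta$-neighborhood $U_i$ of the $i$th obstacle lies in $D_i$. These filters combine into a single filter that is inactive outside the $U_i$.

We order the obstacles by the power-distance argument of Edelsbrunner (1990). If $D_i$ has center $z_i$ and radius $R_i$, put
$$\Pi_i(x)=\|x-z_i\|^2-R_i^2 .$$
Suppose a trajectory leaves $U_i$ and next enters $U_j$, with $j\ne i$. In between, it moves straight toward $x^*$. The affine function $\Pi_j-\Pi_i$ is positive where it leaves and negative where it enters. It is therefore negative at $x^*$, so $\Pi_j(x^*)<\Pi_i(x^*)$.

Such changes can occur only finitely often. Every trajectory thus eventually follows a single-obstacle closed loop. By Theorem 6.3, it converges to $x^*$ unless it lies on one of finitely many rays at some integer time.

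By Grönwall's inequality, each fixed-time flow map is locally bi-Lipschitz onto its image. The preimage of a ray under such a map has measure zero, and a countable union of these preimages also has measure zero. ∎

## Appendix F: Proofs for the Examples

### F.1 Proof of Proposition 7.1

Let $\nu(\theta)=(\cos\theta,\sin\theta)$, and let $B$ be the smooth convex body with support function $P(\theta)=1+\frac1{10}\cos3\theta$. Its boundary is $b(\theta)=P\nu+P'J\nu$, and
$$b(\theta)-b(\theta+\pi)=2\nu(\theta).$$
Thus each normal chord of $B$ joins $b(\theta)$ to $b(\theta+\pi)$, and any two normal chords meet.

For a smooth positive periodic function $f$, put
$$O_f=B\cup\{b(\theta)+\zeta\nu(\theta):0\le\zeta\le f(\theta)\}.$$
At the boundary point $b(\theta)+f(\theta)\nu(\theta)$, the direction $-\nu(\theta)$ points transversally inward. Its chord contains the corresponding normal chord of $B$. Any two boundary points therefore have chords that meet. So $O_f$ has no blind arc and admits a universal filter.

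Fix $6m+1$ distinct angles $\theta_i$. Choose a decreasing sequence of smooth functions $f_t\ge1$, $t\in\mathbb N$, with $f_t(\theta_i)=2$ and $f_t\to1$ at all other angles. The sets $O_{f_t}$ decrease to the unit neighborhood of $B$ together with $6m+1$ normal spikes.

Suppose that each $O_{f_t}$ were a union of $m$ star-shaped sets. Then some point $z_t$ would be joined to seven spike tips by segments in $O_{f_t}$. Along a subsequence the seven tips are the same and $z_t\to z$.

The limiting segments lie in the limiting set, so $z$ lies on the line of each of these seven spikes. Hence
$$z^\top J\nu(\theta)-P'(\theta)=0$$
has seven roots in $[0,2\pi)$. This is impossible for a nonzero trigonometric polynomial of degree three. ∎

### F.2 Proof of Proposition 7.2

Write coordinates as $(x,y)$.

**A blind arc.** Consider the arc from $(-12,6)$ to $(12,6)$ through the bottom corner. Chords from $(-12,6)$ point into the half-plane $y>-x/2$. They therefore stay in the triangle with vertices
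$$(-16,8),\quad(-5,\tfrac52),\quad(-12,13),$$
and end on the part of $\partial O$ above that line, away from the arc. Chords from $(12,6)$ stay in the mirror-image triangle. The two triangles are disjoint, so the arc is blind. By Theorem 5.2, no filter is universal.

**A relay for the right half-plane.** Take the following boundary points, in counterclockwise order:
$$Q_1=\big(-\tfrac{10}7,-\tfrac{64}7\big),\quad Q_2=\big(\tfrac{140}{11},\tfrac{133}{11}\big),\quad Q_3=\big(-\tfrac{140}{11},\tfrac{133}{11}\big),\quad Q_4=\big(-\tfrac{108}7,\tfrac{61}7\big).$$
Each reference point in the table satisfies the listed inequalities, which is (R1).

| Arc | Reference point | Inner half-planes of the edges on the arc |
|---|---|---|
| $Q_1Q_2$ | $c_1=(8,5)$ | $y>-2x-12$, $\ y>2x-12$, $\ y>x/2$, $\ 5x+4y<112$ |
| $Q_2Q_3$ | $c_2=(0,-7)$ | $\pm5x+4y<112$, $\ y<\pm\frac32x-5$, $\ y<1$ |
| $Q_3Q_4$ | $c_3=(-8,5)$ | $-5x+4y<112$ |
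| $Q_4Q_1$ | $c_4=(4,-1)$ | $-5x+4y<112$, $\ y>-x/2$, $\ y>-2x-12$ |

Condition (R2) follows from (R1) and three collinearities:

- $Q_1,c_2,c_4,c_1,Q_2$ lie on $y=\frac32x-7$;
- $Q_3,c_3,c_2$ lie on $y=-\frac32x-7$;
- $Q_4,c_3,c_4$ lie on $y=1-\frac x2$.

All extreme segments of the fans lie in $O$ except $[Q_4,c_4]$, which leaves $O$ between $(-6,4)$ and $(0,1)$. Adding to $O$ the triangle with vertices $(-6,4)$, $(-4,1)$ and $(0,1)$ gives a Jordan region. By Lemma C.1, this region contains the hull.

Every point of the added triangle outside $O$ has $x<0$. By Lemma 6.2 and Theorem 6.3, the relay filter is live for every goal with $x\ge0$. Its mirror image is live for every goal with $x\le0$. ∎
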